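\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bfseries Online Learning for Row-plus-Column Loss Spaces:\\
Rademacher-Optimal Regret for the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online linear optimization over the unit ball of the spectral norm. We give a deterministic polynomial-time algorithm whose regret on every sequence of loss matrices is at most $87$ times the empirical Rademacher complexity of that sequence. Foster, Rakhlin and Sridharan (2017) asked when such a guarantee exists, with what factor, and whether it can be attained efficiently. Our result settles these questions for the trace norm, where the earlier guarantee was nonconstructive and lost a factor growing with the dimension. The algorithm is online mirror descent with the sum of a row regularizer and a column regularizer, both learned from the losses. We also obtain (i) efficient algorithms with dimension-free factors for every Schatten $p$-norm, $1\le p<\infty$, (ii) an online version of the noncommutative Khintchine decomposition, and (iii) a one-sided decoupling inequality for martingales in the trace class. Lower bounds show that the factor must grow as $p\to\infty$.
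\end{abstract}

\section{Introduction}

In online linear optimization, a learner repeatedly picks a point of a decision set and then pays a linear loss. Her regret is the amount by which her total loss exceeds that of the best fixed point. Classical bounds on regret depend only on the number of rounds and on the largest possible loss.

One would prefer a bound that reflects the losses that actually occur. The natural benchmark is their \emph{empirical Rademacher complexity}, which is the expected regret of every learner when the same losses are presented with random signs. No regret bound that ignores signs can be smaller. \citet{FRS17} posed three questions about this benchmark. When can regret be bounded by a multiple of it? What is the best multiple? When is there an efficient algorithm?

For the Euclidean ball and the cube, adaptive gradient methods attain a constant multiple \citep{DHS11,MS10}. \citet{FRS17} gave efficient algorithms for $\ell_p$ and group norms. They pointed out that the special function their method needs was not available in efficient form for the spectral norm, the trace norm, or the Schatten $p$-norms. For losses measured in the trace norm, they could show only that a strategy exists, with a multiple polylogarithmic in the dimension. This case is of particular interest because its decision set is the spectral-norm ball, the setting of matrix preconditioning methods \citep{Xie25,An25}.

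The benchmark for the trace norm has an additive structure. By the noncommutative Khintchine inequality, it is comparable to the cheapest way of splitting each loss into two parts, one paid for through a row covariance and the other through a column covariance. \citet{BGS17} showed that losses which are sums of two structured components can be handled by adding one regularizer for each component, without ever observing the components. In their setting the two structures are known beforehand. Here they are determined only in hindsight, and this paper shows how to learn them online at constant cost.

\paragraph{Our Results and Techniques:}
Our main result, Theorem~\ref{thm:main}, is that online mirror descent (OMD) over the spectral-norm ball, with regularizer
\[
\tr(X^\top P_tX)+\tr(XQ_tX^\top),
\]
has regret at most $87$ times the empirical Rademacher complexity. It needs no knowledge of the horizon or of the size of the losses.

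The work lies in choosing increasing matrices $P_t$ and $Q_t$. The learner cannot tell whether a loss will eventually be charged to the rows or to the columns. At each of $O(\log d)$ scales, she therefore charges \emph{both} sides by equal amounts, measured by log-determinants. A supermodularity inequality (Lemma~\ref{lem:super}) shows that every offline splitting pays for these charges.

In the supervised protocol of \citet{FRS17}, the same construction gives an absolute constant for all Schatten norms with $1\le p<2$. A separate argument gives an efficient algorithm with factor $O(p)$ for $p\ge2$; see Table~\ref{tab:results}. For large $p$ we do not determine the best factor, since our lower bound is of order $\sqrt p$.

\medskip\noindent\textbf{Related work.}
The closest work is \citet{FRS17}, whose factor is the unconditional martingale difference (UMD) constant of the norm. They state it as $O(\log^2d)$ for the trace norm on $d\times d$ matrices, and the estimates of \citet{Ran02} improve this to $O(\log d)$. That route cannot give a constant, because the UMD constant is unbounded already on diagonal matrices. Accordingly, we do not construct a Burkholder function in their sense. \citet{FRS18} later gave an efficient algorithm for losses measured in the spectral norm. One-sided Shampoo and ASGO \citep{Xie25,An25}, which refine Shampoo \citep{GKS18}, are efficient for our problem. Their guarantees use a single covariance and can exceed ours by a factor of order $\sqrt d$ (Section~\ref{sec:lb}).

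Several ingredients have precedents besides the additive regularizer of \citet{BGS17}. Raising both sides equally is the classical greedy rule for vertex cover, and our potential is modeled on its analysis by \citet{KY13}. The update at a single scale resembles the flip-flop iteration of \citet{Dut99}, which also underlies KL-Shampoo \citep{Lin25}. Log-determinant potentials are standard in online learning \citep{HAK07}. Adapted row and column decompositions of martingales were obtained by \citet{PX97} for $1<p<2$, with constants depending on $p$, and by \citet{Ran05} in weak type at $p=1$. The latter also works with nested dyadic levels.

\section{Notation and Preliminaries}

Matrices are real and of size $d\times d$; rectangular problems can be padded with zeros. We write $\ip XY=\tr(X^\top Y)$, and $\|X\|_p$ for the $\ell_p$-norm of the singular values. Thus $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Frobenius and spectral norms. The dual of $\|\cdot\|_p$ is $\|\cdot\|_q$, where $1/p+1/q=1$.

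For $L\succ0$ and $Y\succeq0$, define
\[
\delta(L,Y):=\ln\det(L+Y)-\ln\det L=\ln\det(I+Y^{1/2}L^{-1}Y^{1/2}).
\]
This quantity is nonnegative, nondecreasing in $Y$, and nonincreasing in $L$. Hence, for $Z\succeq0$,
\begin{equation}\label{eq:chain}
\delta(L,Y+Z)=\delta(L,Y)+\delta(L+Y,Z)\le\delta(L,Y)+\delta(L,Z).
\end{equation}
Applying $1-1/x\le\ln x$ to the eigenvalues of $L^{-1/2}(L+Y)L^{-1/2}$ gives
\begin{equation}\label{eq:trlog}
\tr\big((L+Y)^{-1}Y\big)\le\delta(L,Y).
\end{equation}

\subsection{The Row-plus-Column Norm}

Let $G_1,\dots,G_T$ be matrices and $\varepsilon_1,\dots,\varepsilon_T$ independent uniform signs. The empirical Rademacher complexity is
\[
\Rad_p:=\E_\varepsilon\Big\|\sum_{t=1}^T\varepsilon_tG_t\Big\|_p .
\]
For $1\le p\le2$, the \emph{row-plus-column norm} of the sequence is
\[
K_p:=\inf_{G_t=A_t+B_t}\ \Big\|\Big(\sum_tA_tA_t^\top\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum_tB_t^\top B_t\Big)^{1/2}\Big\|_p .
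\]
It does not decrease when the sequence is extended. Since $\|\cdot\|_2\le\|\cdot\|_p$,
\begin{equation}\label{eq:v}
v_T:=\Big(\sum_{t\le T}\|G_t\|_2^2\Big)^{1/2}\le K_p .
\end{equation}

\begin{theorem}[\textbf{Noncommutative Khintchine inequality}]\label{thm:nck}
There is an absolute constant $c$ such that $\Rad_p\le K_p\le c\Rad_p$ for all $1\le p\le2$. For $p=1$ one can take $c=\sqrt3$.
\end{theorem}

The inequality is due to \citet{LPP91}; see also \citet{PX03}. The constant $\sqrt3$ is from \citet{HM07}. The usual statement allows complex splittings, whose real parts are at least as good, and uses $p$th moments. These are comparable to first moments by Kahane's inequality, which holds in every normed space \citep{LO94}:
\begin{equation}\label{eq:kahane}
\Big(\E\Big\|\sum_t\varepsilon_tG_t\Big\|^2\Big)^{1/2}\le\sqrt2\;\E\Big\|\sum_t\varepsilon_tG_t\Big\|.
\end{equation}

\subsection{Problem setup}

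We use two protocols.
\begin{enumerate}
\item \emph{Linear optimization over the spectral-norm ball.} In round $t$ the learner picks $X_t$ with $\|X_t\|_\infty\le1$, and then sees an arbitrary matrix $G_t$. Her regret is
\[
\Reg_T=\sum_t\ip{G_t}{X_t}-\min_{\|X\|_\infty\le1}\sum_t\ip{G_t}X=\sum_t\ip{G_t}{X_t}+\Big\|\sum_tG_t\Big\|_1 .
\]
\item \emph{Supervised learning with the Schatten $p$-norm} \citep{FRS17}. The learner sees $G_t$, predicts $\hat y_t\in\R$, and then sees a convex $1$-Lipschitz loss $\ell_t:\R\to\R$. She competes with the predictors $G\mapsto\ip GX$ with $\|X\|_q\le1$. If $z_t\in[-1,1]$ is a subgradient of $\ell_t$ at $\hat y_t$, then
\begin{equation}\label{eq:lin}
\Reg_T\le\sum_tz_t\hat y_t+\Big\|\sum_tz_tG_t\Big\|_p .
\end{equation}
\end{enumerate}
The goal is a bound $\Reg_T\le D\cdot\Rad_p$ on every sequence, with $p=1$ in the first protocol. We call $D$ the \emph{factor}. Rounds before the first nonzero matrix cause no regret if the learner plays zero. We discard them and assume $G_1\ne0$.

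\subsection{Online Mirror Descent}

Suppose that, after seeing $G_t$, the learner chooses positive definite matrices $P_t$ and $Q_t$. Put
\[
\|X\|_{(t)}^2:=\tr(X^\top P_tX)+\tr(XQ_tX^\top),
\]
and let $\|\cdot\|_{(t),*}$ be the dual norm. OMD with learning rate $\eta$ starts from $X_1=0$ and sets
\begin{equation}\label{eq:omd}
X_{t+1}=\argmin_{\|X\|_\infty\le1}\ \eta\ip{G_t}X+\tfrac12\|X-X_t\|_{(t)}^2 .
\end{equation}

\begin{theorem}[\textbf{OMD regret bound}]\label{thm:omd}
If $P_1\preceq P_2\preceq\cdots$ and $Q_1\preceq Q_2\preceq\cdots$, then
\[
\Reg_T\le\frac2\eta\,(\tr P_T+\tr Q_T)+\frac\eta2\sum_{t=1}^T\|G_t\|_{(t),*}^2 .
\]
\end{theorem}
The standard proof is recalled in Appendix~\ref{app:omd}.

\section{Online Mirror Descent for Row and Column Losses}\label{sec:known}

We first record what existing ideas give; see Table~\ref{tab:known}. Using only the row regularizer, with $P_t=(\sum_{s\le t}G_sG_s^\top)^{1/2}$, yields the bound of \citet{Xie25} and \citet{An25}. Transposing yields the column bound.

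Next, fix a splitting $G_t=A_t+B_t$, and write
\[
S_A=\sum_tA_tA_t^\top,\qquad S_B=\sum_tB_t^\top B_t .
\]
Suppose these two matrices are invertible and are given to the learner in advance. Following \citet{BGS17}, she can add the two regularizers, taking $P_t=S_A^{1/2}$ and $Q_t=S_B^{1/2}$ throughout. By Cauchy--Schwarz,
\[
\|G_t\|_{(t),*}^2\le\tr(A_t^\top S_A^{-1/2}A_t)+\tr(B_tS_B^{-1/2}B_t^\top).
\]
Theorem~\ref{thm:omd} with $\eta=2$ then gives the last line of the table.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Regularizer}&\textbf{Regret Bound}&\textbf{Prior Knowledge}\\\hline
Row&$O\big(\tr(\sum_tG_tG_t^\top)^{1/2}\big)$&None\\\hline
Column&$O\big(\tr(\sum_tG_t^\top G_t)^{1/2}\big)$&None\\\hline
Row $+$ column&$2\big(\tr S_A^{1/2}+\tr S_B^{1/2}\big)$&$S_A$ and $S_B$\\\hline
\end{tabular}
\caption{OMD Regret Bounds over the Spectral-Norm Ball}\label{tab:known}
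\end{table}

It is tempting to recompute the best splitting after each round. However, new losses can make it profitable to move old ones from the rows to the columns. The resulting regularizers need not increase, so Theorem~\ref{thm:omd} does not apply to them.

\section{Online Learning for Row-plus-Column Losses}\label{sec:main}

We now remove the prior knowledge. Algorithm~\ref{alg:reg} builds the two regularizers from \emph{levels} $k\in\Z$, where level $k$ is responsible for the scale $2^k$. Informally, $U_{t,k}$ and $V_{t,k}$ are soft projections onto the directions in which the regularizers have not yet grown to that scale.

\begin{algorithm}[h]
\caption{\textbf{Row-plus-Column Regularizers}}\label{alg:reg}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} $p\in[1,2)$. Put $\theta=2-p$.
\STATE \textbf{Initialize:} $L_{0,k}=R_{0,k}=I$ for all $k\in\Z$.
\FOR{$t=1,2,\dots$}
\STATE Receive $G_t$ and put $v_t=(\sum_{s\le t}\|G_s\|_2^2)^{1/2}$.
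\STATE Call level $k$ \emph{retired} if $2^k\le v_t/d$, \emph{dormant} if $2^k>v_t$, and \emph{active} otherwise.
\STATE $L_{t,k}=L_{t-1,k}+\sum_{j\ge k,\ j\text{ active}}4^{-j}\,G_tR_{t-1,j}^{-1}G_t^\top$
\STATE $R_{t,k}=R_{t-1,k}+\sum_{j\ge k,\ j\text{ active}}4^{-j}\,G_t^\top L_{t-1,j}^{-1}G_t$
\STATE $(U_{t,k},V_{t,k})=(0,0)$ if $k$ is retired, and $(U_{t,k},V_{t,k})=(L_{t,k}^{-1},R_{t,k}^{-1})$ otherwise.
\STATE Output $P_t=(2^\theta-1)\sum_k2^{\theta k}(I-U_{t,k})$ and $Q_t=(2^\theta-1)\sum_k2^{\theta k}(I-V_{t,k})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A dormant level has $L_{t,k}=R_{t,k}=I$. A retired level stays retired, and the retired levels contribute a geometric series to the output. Thus only the active levels need to be stored, and there are at most $\lceil\log_2d\rceil$ of them.

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
Run OMD with $\eta=9/2$ and the regularizers of Algorithm~\ref{alg:reg} for $p=1$. Then, for every $d$, every $T$, and every sequence of losses,
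\[
\Reg_T\ \le\ 50\,K_1\ \le\ 87\;\E_\varepsilon\Big\|\sum_{t=1}^T\varepsilon_tG_t\Big\|_1 .
\]
The same bound holds for an implementation that uses $O(d\log(2dt))$ matrix products, inversions and singular value decompositions in round $t$.
\end{theorem}

\begin{remark}
Among regret bounds that ignore the signs of the losses, this one is optimal on every sequence, up to the numerical constant; see Theorem~\ref{thm:lb}.
\end{remark}

The main result follows from a guarantee for the regularizers, which we state for all $p<2$.

\begin{theorem}[\textbf{Learning the Two Regularizers}]\label{thm:reg}
For $p\in[1,2)$, the matrices $P_t$ and $Q_t$ of Algorithm~\ref{alg:reg} are positive definite and nondecreasing in $t$. Moreover,
\[
\max\big\{\|P_T\|_{p/\theta},\,\|Q_T\|_{p/\theta}\big\}\le28\,K_p^{\theta},
\qquad
\sum_{t=1}^T\|G_t\|_{(t),*}^2\le11\,K_p^p .
\]
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:reg}}

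We need four lemmas. For a matrix $g$ and $L,R\succ0$, define
\[
f_g(L,R):=\ln\det(I+L^{-1}gR^{-1}g^\top)=\delta(L,\,gR^{-1}g^\top)=\delta(R,\,g^\top L^{-1}g).
\]
The last two expressions are equal by the identity $\det(I+MN)=\det(I+NM)$. In this sense a level raises its two sides equally.

\begin{lemma}[Supermodularity]\label{lem:super}
For all $L,R\succ0$ and $Y,Z\succeq0$,
\[
f_g(L+Y,R)+f_g(L,R+Z)\le f_g(L,R)+f_g(L+Y,R+Z).
\]
\end{lemma}

\begin{proof}
For $s,u\in[0,1]$, let
\[
M=\begin{pmatrix}L+sY&g\\-g^\top&R+uZ\end{pmatrix}.
\]
By the Schur complement formula, $\det M>0$ and
\[
f_g(L+sY,R+uZ)=\ln\det M-\ln\det(L+sY)-\ln\det(R+uZ).
\]
With $J=\operatorname{diag}(I,-I)$ we have $M^\top=JMJ$, and the same identity holds for $M^{-1}$. So if $N$ is the upper right block of $M^{-1}$, its lower left block is $-N^\top$. Therefore
\begin{align*}
\frac{\partial^2}{\partial s\,\partial u}f_g(L+sY,R+uZ)
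&=-\tr\big(M^{-1}\operatorname{diag}(0,Z)\,M^{-1}\operatorname{diag}(Y,0)\big)\\
&=\tr(NZN^\top Y)\ \ge\ 0 .
\end{align*}
Integrating over $[0,1]^2$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:split}
If $g=a+b$ and $L,R\succeq I$, then $f_g(L,R)\le\delta(L,2aa^\top)+\delta(R,2b^\top b)$.
\end{lemma}

\begin{proof}
Write $\hat x=L^{-1/2}xR^{-1/2}$ for $x\in\{g,a,b\}$. Since $\hat g\hat g^\top\preceq2\hat a\hat a^\top+2\hat b\hat b^\top$, inequality \eqref{eq:chain} gives
\[
f_g(L,R)=\ln\det(I+\hat g\hat g^\top)\le\ln\det(I+2\hat a\hat a^\top)+\ln\det(I+2\hat b^\top\hat b).
\]
Now $\hat a\hat a^\top\preceq L^{-1/2}aa^\top L^{-1/2}$ because $R\succeq I$. Likewise $\hat b^\top\hat b\preceq R^{-1/2}b^\top bR^{-1/2}$ because $L\succeq I$.
\end{proof}

Define the \emph{charge} of level $k$ in round $t$, and its total charge, by
\[
c_{t,k}:=\begin{cases}f_{2^{-k}G_t}(L_{t-1,k},R_{t-1,k})&\text{if $k$ is active in round $t$,}\\0&\text{otherwise,}\end{cases}
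\qquad C_k:=\sum_{t=1}^Tc_{t,k}.
\]
The matrices $L_{t,k}$ and $R_{t,k}$ are at least $I$, nondecreasing in $t$, and nonincreasing in $k$. Consequently $U_{t,k}$ and $V_{t,k}$ lie between $0$ and $I$, and are nonincreasing in $t$ and nondecreasing in $k$.

\begin{lemma}[Every splitting pays for the charges]\label{lem:charge}
For every splitting $G_t=A_t+B_t$ and every level $k$,
\[
C_k\le\ln\det(I+2\cdot4^{-k}S_A)+\ln\det(I+2\cdot4^{-k}S_B).
\]
\end{lemma}

\begin{proof}
Put $a_t=2^{-k}A_t$ and $b_t=2^{-k}B_t$. Define
\[
Y_t=2\sum_{s>t}a_sa_s^\top,\qquad Z_t=2\sum_{s>t}b_s^\top b_s,\qquad
\Phi_t=\delta(L_{t,k},Y_t)+\delta(R_{t,k},Z_t).
\]
Then $\Phi_0$ is the claimed bound and $\Phi_T=0$. It suffices to show $\Phi_t\le\Phi_{t-1}-c_{t,k}$. If $k$ is not active in round $t$, this follows from the monotonicity of $\delta$.

Suppose $k$ is active. Write $g=2^{-k}G_t$, $L=L_{t-1,k}$ and $R=R_{t-1,k}$. Since $L_{t,k}\succeq L+gR^{-1}g^\top$,
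\[
\delta(L_{t,k},Y_t)\le\delta(L+gR^{-1}g^\top,Y_t)=\delta(L,Y_t)+f_g(L+Y_t,R)-f_g(L,R).
\]
The equality is checked by expanding each term into log-determinants. In the same way,
\[
\delta(R_{t,k},Z_t)\le\delta(R,Z_t)+f_g(L,R+Z_t)-f_g(L,R).
\]
Adding the two bounds, and using $f_g(L,R)=c_{t,k}$, we obtain
\begin{align*}
\Phi_t+c_{t,k}
&\le\delta(L,Y_t)+\delta(R,Z_t)+f_g(L+Y_t,R+Z_t)&&\text{(Lemma~\ref{lem:super})}\\
&\le\delta(L,Y_t)+\delta(L+Y_t,2a_ta_t^\top)+\delta(R,Z_t)+\delta(R+Z_t,2b_t^\top b_t)&&\text{(Lemma~\ref{lem:split})}\\
&=\Phi_{t-1}&&\text{(by \eqref{eq:chain}).}\qedhere
\end{align*}
\end{proof}

The charges, in turn, pay for both terms of the regret bound.

\begin{lemma}\label{lem:pay}
\textup{(a)} If $k$ is active in round $t$, then $\ip{G_t}{U_{t,k}G_tV_{t,k}}\le4^kc_{t,k}$.

\noindent\textup{(b)} If $k$ is not retired in round $T$, then $\tr(I-U_{T,k})$ and $\tr(I-V_{T,k})$ are at most $\sum_{j\ge k}C_j$.
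\end{lemma}

\begin{proof}
For a level $j$ that is active in round $t$, let $\Delta_j=4^{-j}G_tR_{t-1,j}^{-1}G_t^\top$. Then $c_{t,j}=\delta(L_{t-1,j},\Delta_j)$.

(a) We have $U_{t,k}\preceq(L_{t-1,k}+\Delta_k)^{-1}$ and $V_{t,k}\preceq R_{t-1,k}^{-1}$. Hence, by \eqref{eq:trlog},
\[
4^{-k}\ip{G_t}{U_{t,k}G_tV_{t,k}}\le\tr\big((L_{t-1,k}+\Delta_k)^{-1}\Delta_k\big)\le c_{t,k}.
\]

(b) By \eqref{eq:chain}, and since $L_{t-1,k}\succeq L_{t-1,j}$ for $j\ge k$,
\[
\ln\det L_{t,k}-\ln\det L_{t-1,k}\le\sum_{j\ge k,\ j\text{ active}}\delta(L_{t-1,k},\Delta_j)\le\sum_{j\ge k}c_{t,j}.
\]
Sum over $t$ and use $\tr(I-L_{T,k}^{-1})\le\ln\det L_{T,k}$. The argument for $V_{T,k}$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
The matrices $P_t$ and $Q_t$ are nondecreasing in $t$ because $U_{t,k}$ and $V_{t,k}$ are nonincreasing. Write $K=K_p$ and $\Lambda=\sum_k2^{pk}C_k$.

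\emph{Step 1: the total charge.} Let $\lambda\ge0$. Since $2^{pk}\le2(2^{pk}-2^{p(k-1)})$,
\[
\sum_{k\in\Z}2^{pk}\ln\Big(1+\frac{2\lambda}{4^k}\Big)
\le2\int_0^\infty\ln\Big(1+\frac{2\lambda}{\sigma^2}\Big)\,p\sigma^{p-1}\,d\sigma
=\frac{2\pi(2\lambda)^{p/2}}{\sin(\pi p/2)}\le\frac{4\pi}\theta\lambda^{p/2}.
\]
The integral is evaluated by parts, using $\int_0^\infty\frac{u^{p-1}}{1+u^2}du=\frac{\pi}{2\sin(\pi p/2)}$. The last step uses $\sin(\pi p/2)=\sin(\pi\theta/2)\ge\theta$. Apply this to the eigenvalues of $S_A$ and $S_B$ in Lemma~\ref{lem:charge}. Using $x^p+y^p\le(x+y)^p$ and taking the infimum over splittings, we get
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac{4\pi}\theta K^p .
\end{equation}

\emph{Step 2: the size of the regularizers.} Let $F_l=U_{T,l}-U_{T,l-1}\succeq0$. These matrices sum to $I$, and $F_l=0$ unless $v_T/d<2^l\le2v_T$. Since $I-U_{T,k}=\sum_{l>k}F_l$, for every $\alpha>0$ we have
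\begin{equation}\label{eq:abel}
(2^\alpha-1)\sum_k2^{\alpha k}(I-U_{T,k})=\sum_l2^{\alpha l}F_l .
\end{equation}
In particular $P_T=\sum_l2^{\theta l}F_l$, and so
\begin{equation}\label{eq:cond}
(v_T/d)^\theta I\preceq P_T\preceq(2v_T)^\theta I .
\end{equation}
For a unit eigenvector $u$ of $P_T$, the numbers $u^\top F_lu$ form a probability distribution. As $p/\theta\ge1$, Jensen's inequality gives $(u^\top P_Tu)^{p/\theta}\le\sum_l2^{pl}u^\top F_lu$. Sum over an eigenbasis and use \eqref{eq:abel} with $\alpha=p$:
\[
\tr P_T^{p/\theta}\le(2^p-1)\sum_k2^{pk}\tr(I-U_{T,k}).
\]
The retired levels contribute at most $d(2v_T/d)^p\le2^pK^p$, by \eqref{eq:v}. By Lemma~\ref{lem:pay}(b), the other levels contribute at most $\sum_jC_j(2^p-1)\sum_{k\le j}2^{pk}=2^p\Lambda$. Hence
\[
\|P_T\|_{p/\theta}\le2^\theta(1+4\pi/\theta)^{\theta/p}K^\theta\le2(1+4\pi)K^\theta\le28K^\theta,
\]
where the middle step is Bernoulli's inequality. The same bounds hold for $Q_T$.

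\emph{Step 3: the dual norms.} Fix $t$ and drop it from $U_{t,k}$ and $V_{t,k}$. Consider the operators $\mathcal W_k:X\mapsto U_kXV_k$ on the space of matrices. They are positive semidefinite and nondecreasing in $k$. They equal $0$ at retired levels and the identity at dormant levels. Thus the operators $\mathcal E_l=\mathcal W_l-\mathcal W_{l-1}$ are positive semidefinite, finitely many are nonzero, and they sum to the identity.

Expanding $\ip X{(I-U_k)X(I-V_k)}\ge0$ gives
\[
\ip X{(I-U_k)X}+\ip X{X(I-V_k)}\ge\ip X{X-\mathcal W_kX}=\sum_{l>k}\ip X{\mathcal E_lX}.
\]
Multiply by $(2^\theta-1)2^{\theta k}$ and sum over $k$ to obtain $\|X\|_{(t)}^2\ge\sum_l2^{\theta l}\ip X{\mathcal E_lX}$. By Cauchy--Schwarz,
\[
\ip{G_t}X=\sum_l\ip{G_t}{\mathcal E_lX}\le\Big(\sum_l2^{-\theta l}\ip{G_t}{\mathcal E_lG_t}\Big)^{1/2}\|X\|_{(t)} .
\]
Since $\mathcal W_k=\sum_{l\le k}\mathcal E_l$, it follows that
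\[
\|G_t\|_{(t),*}^2\le(1-2^{-\theta})\sum_k2^{-\theta k}\ip{G_t}{\mathcal W_kG_t}
\le(1-2^{-\theta})\sum_k2^{pk}c_{t,k}+\frac{\|G_t\|_2^2}{v_t^\theta}.
\]
Here the active levels were bounded by Lemma~\ref{lem:pay}(a), and the dormant levels by a geometric series. Finally, $1-2^{-\theta}\le\theta\ln2$ and
\[
\sum_t\frac{\|G_t\|_2^2}{v_t^\theta}\le\int_0^{v_T^2}x^{-\theta/2}dx\le2v_T^p .
\]
By \eqref{eq:v} and \eqref{eq:Lambda}, $\sum_t\|G_t\|_{(t),*}^2\le(4\pi\ln2+2)K^p\le11K^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p=\theta=1$, Theorems~\ref{thm:omd} and~\ref{thm:reg} give
\[
\Reg_T\le\Big(\frac{112}\eta+\frac{11\eta}2\Big)K_1\le49.7\,K_1 .
\]
Theorem~\ref{thm:nck} gives $50K_1\le87\Rad_1$. Appendix~\ref{app:omd} shows that solving \eqref{eq:omd} approximately, within the stated number of operations, adds at most $0.3K_1$.
\end{proof}

\subsection{Applications and Extensions}\label{sec:apps}

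The proofs for this section appear in Appendices~\ref{app:apps} and~\ref{app:large}. We first answer the efficiency question for the other Schatten norms.

\begin{theorem}[\textbf{All Schatten Norms}]\label{thm:all}
For every $p\in[1,\infty)$, supervised learning with the Schatten $p$-norm admits a deterministic polynomial-time algorithm with
\[
\Reg_T\le\begin{cases}50\,K_p\le50c\,\Rad_p&\text{if }1\le p<2,\\72\,p\,\Rad_p&\text{if }p\ge2,\end{cases}
\]
where $c$ is the absolute constant of Theorem~\ref{thm:nck}.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Norm}&\textbf{Earlier (nonconstructive)}&\textbf{Here (efficient)}&\textbf{Lower Bound}\\\hline
$p=1$&$O(\log d)$&$87$&$1$\\\hline
$1<p<2$&$O(1/(p-1))$&$O(1)$&$1$\\\hline
$2<p<\infty$&$O(p)$&$O(p)$&$\Omega(\sqrt{\min\{p,\log d\}})$\\\hline
\end{tabular}
\caption{Factors for Schatten Norms. The earlier factors combine \citet{FRS17} with \citet{Ran02}. Those bounds also carry an additive term proportional to $\max_t\|G_t\|_p\log T$.}\label{tab:results}
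\end{table}

The next corollary treats an additive loss space whose components are hidden from the learner.

\begin{corollary}[Hidden Rows, Hidden Columns and Noise]\label{cor:rank}
Suppose $G_t=A_t+B_t+N_t$, with $\|A_t+B_t\|_2\le1$ and $\|N_t\|_2\le\epsilon$. Suppose that the columns of all $A_t$ lie in a subspace of dimension $r_1$, and the rows of all $B_t$ lie in a subspace of dimension $r_2$. Without knowing the subspaces or the parameters, the algorithm of Theorem~\ref{thm:main} achieves
\[
\Reg_T\le50\Big(\sqrt{(r_1+r_2)T}+\epsilon\sqrt{dT}\Big).
\]
\end{corollary}

The splitting in the Khintchine inequality can itself be found online.

\begin{corollary}[Online Splitting]\label{cor:split}
One can write $G_t=A_t+B_t$, with $A_t$ and $B_t$ computed from $G_1,\dots,G_t$ alone, so that $\tr S_A^{1/2}+\tr S_B^{1/2}\le25K_1$ for every $T$.
\end{corollary}

Regret bounds yield martingale inequalities \citep{RS17}, and ours yields the following one.

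\begin{corollary}[Decoupling in the Trace Class]\label{cor:dec}
For every $s\in[1,\infty)$ there is a constant $\kappa_s$, independent of $d$ and $T$, such that every matrix martingale difference sequence $G_1,\dots,G_T$ with finite $s$th moments satisfies
\[
\E\max_{n\le T}\Big\|\sum_{t\le n}G_t\Big\|_1^s\le\kappa_s\;\E\,\E_\varepsilon\Big\|\sum_{t\le T}\varepsilon_tG_t\Big\|_1^s .
\]
The same holds for trace class operators on a real or complex separable Hilbert space.
\end{corollary}

This one-sided property is known as $\mathrm{UMD}^-$. For commutative $L^1$ spaces, see \citet{Gar90} and \citet{CV07}. We know of no earlier proof for the trace class.

\section{Lower Bounds}\label{sec:lb}

We begin with the observation of \citet[Lemma~1]{FRS17} that justifies the benchmark.

\begin{theorem}[\textbf{Generic Lower Bound}]\label{thm:lb}
Suppose an algorithm for the spectral-norm ball guarantees $\E[\Reg_T]\le\mathcal B(G_1,\dots,G_T)$ on every sequence, where $\mathcal B$ is unchanged when any $G_t$ is negated. Then $\mathcal B\ge\Rad_1\ge K_1/\sqrt3$ on every sequence.
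\end{theorem}

\begin{proof}
Present the losses $\varepsilon_tG_t$. The learner's expected loss is zero, so her expected regret is $\Rad_1$. The value of $\mathcal B$ does not depend on the signs.
\end{proof}

The same argument, with $\ell_t(y)=\varepsilon_ty$, shows that the factor in the supervised protocol is at least $1$. Next we show that the one-sided guarantees of Table~\ref{tab:known} can be far from the benchmark.

\begin{theorem}[Gap for One-Sided Bounds]
For every $d\ge2$ there is a sequence with $K_1\le2\sqrt{d-1}$ for which
\[
\tr\Big(\sum_tG_tG_t^\top\Big)^{1/2}=\tr\Big(\sum_tG_t^\top G_t\Big)^{1/2}\ge d .
\]
\end{theorem}

\begin{proof}
Take the matrices $e_1e_j^\top$ and $e_je_1^\top$ for $2\le j\le d$. Both covariances equal $\operatorname{diag}(d-1,1,\dots,1)$. Assigning the first family to $A$ and the second to $B$ gives $S_A=S_B=(d-1)e_1e_1^\top$.
\end{proof}

Finally, no absolute constant works for all $p$. The construction is the usual binary tree example; compare \citet{Gar90}.

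\begin{theorem}[Lower Bound for Large $p$]
Let $d\ge2$ and $T=\lfloor\min\{p,\log_2d\}\rfloor$. Every algorithm for supervised learning with the Schatten $p$-norm has factor at least $\sqrt T/6$.
\end{theorem}

\begin{proof}
Index $2^T$ diagonal positions by the strings $w\in\{\pm1\}^T$, and draw a uniform string $y$. Let $G_t$ have entry $w_t$ at position $w$ if $w$ and $y$ agree in their first $t-1$ coordinates, and let all other entries be zero. Use the losses $\ell_t(\hat y)=-y_t\hat y$. The learner's expected loss is zero. The entry of $\sum_ty_tG_t$ at position $y$ is $T$, so the expected regret is at least $T$.

Every entry of $\sum_t\varepsilon_tG_t$ is at most $1+\max_n|\sum_{t\le n}\varepsilon_ty_t|$ in absolute value. There are at most $2^p$ nonzero entries, so Doob's inequality gives $\Rad_p\le2(1+2\sqrt T)\le6\sqrt T$ for every $y$.
\end{proof}

\section{Conclusion}

We have shown that the empirical Rademacher complexity is attainable over the spectral-norm ball, efficiently and up to an absolute constant. The algorithm adds a row regularizer and a column regularizer, and learns the pair online by charging both sides equally at each scale. We also gave efficient algorithms with dimension-free factors for all Schatten norms with finite $p$.

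Two questions remain. For large $p$, the best dimension-free factor lies between the orders $\sqrt p$ and $p$. It would also be useful to know whether the guarantee of Theorem~\ref{thm:main} can be attained with a constant number of matrix decompositions per round.

\appendix
\section*{\Large Supplementary Material}

\section{Proof of Theorem~\ref{thm:omd} and Running Time}\label{app:omd}

\begin{proof}[Proof of Theorem~\ref{thm:omd}]
Fix $X$ with $\|X\|_\infty\le1$. The optimality condition for \eqref{eq:omd} gives
\[
2\eta\ip{G_t}{X_{t+1}-X}\le\|X_t-X\|_{(t)}^2-\|X_{t+1}-X\|_{(t)}^2-\|X_{t+1}-X_t\|_{(t)}^2 .
\]
Also $2\eta\ip{G_t}{X_t-X_{t+1}}\le\eta^2\|G_t\|_{(t),*}^2+\|X_{t+1}-X_t\|_{(t)}^2$. Adding these,
\begin{equation}\label{eq:step}
2\eta\ip{G_t}{X_t-X}\le\|X_t-X\|_{(t)}^2-\|X_{t+1}-X\|_{(t)}^2+\eta^2\|G_t\|_{(t),*}^2 .
\end{equation}
Set $P_0=Q_0=0$. Since $\|X_t-X\|_\infty\le2$ and the regularizers are nondecreasing,
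\[
\|X_t-X\|_{(t)}^2-\|X_t-X\|_{(t-1)}^2\le4\tr(P_t-P_{t-1})+4\tr(Q_t-Q_{t-1}).
\]
Summing \eqref{eq:step} over $t$ completes the proof.
\end{proof}

\paragraph{Running time in Theorem~\ref{thm:main}.}
Algorithm~\ref{alg:reg} uses $O(\log(2d))$ matrix operations per round. By \eqref{eq:cond}, the Hessian of the objective in \eqref{eq:omd} has spectrum in $[2v_t/d,\,4v_t]$. Frobenius projection onto the spectral-norm ball is performed by clipping singular values. Hence $O(d\log(2dt))$ steps of projected gradient descent give a feasible point within Frobenius distance $\rho_t=1/(10t^2\sqrt d)$ of the minimizer.

Taking this point as $X_{t+1}$ changes the right side of \eqref{eq:step} by at most $4v_t\cdot\rho_t\cdot4\sqrt d$. The regret bound therefore increases by at most
\[
\frac1{2\eta}\sum_t\frac{16v_t}{10t^2}\le\frac{16}{90}\cdot\frac{\pi^2}6\,v_T\le0.3K_1 .
\]

\section{Proofs from Section~\ref{sec:apps}}\label{app:apps}

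\begin{proof}[Proof of Theorem~\ref{thm:all} for $1\le p<2$]
The learner sees $G_t$ before predicting, so she can first compute $P_t$ and $Q_t$ by Algorithm~\ref{alg:reg}. Put $\gamma_t=\|G_t\|_{(t),*}^2$, $\Gamma_t=\sum_{s\le t}\gamma_s$ and $\eta=9/2$. She predicts $\hat y_t=\ip{G_t}{X_t}$, where
\[
X_t=\argmin_{\|X\|_q\le1}\ \sum_{s<t}z_s\ip{G_s}X+\psi_t(X),\qquad
\psi_t(X)=\frac{\Gamma_t^{1-1/p}}{2\eta}\|X\|_{(t)}^2 .
\]
Let $m_t$ be the minimum of $\sum_{s\le t}z_s\ip{G_s}X+\psi_t(X)$ over the same ball, and let $m_0=0$. The functions $\psi_t$ are nonnegative and nondecreasing in $t$. Strong convexity and $|z_t|\le1$ therefore give
\[
m_t\ge m_{t-1}+z_t\hat y_t-\frac\eta2\,\gamma_t\Gamma_t^{1/p-1}.
\]
Summing over $t$, the right side of \eqref{eq:lin} is at most
\[
\max_{\|X\|_q\le1}\psi_T(X)+\frac\eta2\sum_t\gamma_t\Gamma_t^{1/p-1}.
\]
Since $\theta/p+2/q=1$, H\"older's inequality and Theorem~\ref{thm:reg} give $\|X\|_{(T)}^2\le56K_p^{2-p}$ on the ball. The same theorem gives $\Gamma_T^{1-1/p}\le\sqrt{11}\,K_p^{p-1}$ and
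\[
\sum_t\gamma_t\Gamma_t^{1/p-1}\le p\,\Gamma_T^{1/p}\le p\,11^{1/p}K_p\le11K_p .
\]
The regret is thus at most $(28\sqrt{11}/\eta+11\eta/2)K_p\le46K_p$.

Each $X_t$ minimizes a quadratic of condition number at most $2d$ over a Schatten ball, so it can be approximated to Frobenius error $t^{-2}$ in polynomial time. The bound above holds for arbitrary $z_t\in[-1,1]$. The errors therefore add at most $\sum_tt^{-2}\|G_t\|_2\le2K_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $F_t=A_t+B_t$, and let $\Pi$ be the orthogonal projection onto the first subspace. Split $F_t=\Pi F_t+(I-\Pi)F_t$. The second part equals $(I-\Pi)B_t$, so its rows lie in the second subspace. The two covariances thus have ranks at most $r_1$ and $r_2$, and their traces add up to at most $T$. By Cauchy--Schwarz, the row-plus-column norm of $(F_t)$ is at most $\sqrt{(r_1+r_2)T}$. That of $(N_t)$ is at most $\tr(\sum_tN_tN_t^\top)^{1/2}\le\epsilon\sqrt{dT}$. Apply the triangle inequality and Theorem~\ref{thm:main}.
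\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Run Algorithm~\ref{alg:reg} with $p=1$, and solve the linear equation $P_tZ_t+Z_tQ_t=G_t$. Set $A_t=P_tZ_t$ and $B_t=Z_tQ_t$. Then $\|Z_t\|_{(t)}=\|G_t\|_{(t),*}$. By Cauchy--Schwarz and $P_t\preceq P_T$,
\[
(\tr S_A^{1/2})^2\le\tr P_T\cdot\tr(P_T^{-1}S_A)\le28K_1\sum_t\tr(Z_t^\top P_tZ_t).
\]
The symmetric bound holds for $S_B$. Hence
\[
(\tr S_A^{1/2}+\tr S_B^{1/2})^2\le56K_1\sum_t\|Z_t\|_{(t)}^2\le616K_1^2\le(25K_1)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dec}]
Run the algorithm of Theorem~\ref{thm:main} on the martingale differences. Each $X_t$ is a bounded measurable function of $G_1,\dots,G_{t-1}$, so $N_n=\sum_{t\le n}\ip{G_t}{X_t}$ is a scalar martingale. The regret bound holds at every horizon. Therefore, on every sample path,
\[
\max_{n\le T}\Big\|\sum_{t\le n}G_t\Big\|_1\le50K_1+\max_{n\le T}|N_n| .
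\]
For any splitting, H\"older's inequality gives $\|A_t\|_1^2\le\tr S_A^{1/2}\cdot\|S_A^{-1/4}A_t\|_2^2$, with the inverse taken on the range of $S_A$. Summing gives $\sum_t\|A_t\|_1^2\le(\tr S_A^{1/2})^2$, and likewise for $B_t$. Thus
\[
\sum_t\ip{G_t}{X_t}^2\le\sum_t\|G_t\|_1^2\le K_1^2 .
\]
The scalar Burkholder--Davis--Gundy inequality now bounds $\E\max_n|N_n|^s$ by a constant depending on $s$ times $\E K_1^s$. Theorem~\ref{thm:nck} and Jensen's inequality finish the proof for real matrices.

Regarding a complex matrix as a real matrix of twice the size doubles its trace norm, which gives the complex case. For trace class operators, compress to the first $d$ basis vectors, let $d\to\infty$, and use dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:all} for $p\ge2$}\label{app:large}

We follow the potential-function scheme of \citet{FRS18}, with a different potential. For a symmetric matrix $M$ and $V\succeq0$, let
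\[
\Psi(M,V):=\tr\big(M-6p\,V^{1/2}\big)_+^p-8p^{p-1}\tr V^{p/2},
\]
where $(\cdot)_+$ denotes the positive part. This function is convex in $M$. The first lemma is a matrix substitute for Young's inequality, in the spirit of the trace method of interpolation theory.

\begin{lemma}\label{lem:young}
For $p>2$, $Y\succeq0$ and $S\succ0$,
\[
Y^{p-2}\preceq3\int_0^\infty e^{-sS}Y^{p-1}e^{-sS}\,ds+2(pS)^{p-2}.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil p/2\rceil\le p$. For $\tau>0$, put $r_\tau(\zeta)=(\zeta/(\zeta+\tau/p))^m$. The function $1-r_\tau$ is a polynomial in $1/(\zeta+\tau/p)$ with no constant term. It is therefore the Laplace transform of a function $h_\tau(s)$ equal to a real polynomial times $e^{-s\tau/p}$. On the imaginary axis, $|1-r_\tau(i\omega)|\le\min\{2,\tau/|\omega|\}$. Plancherel's theorem gives
\[
\int_0^\infty h_\tau(s)^2\,ds\le\frac1{2\pi}\int_\R\min\{4,\tau^2/\omega^2\}\,d\omega=\frac{4\tau}\pi .
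\]
Every vector $u$ satisfies $u=\int_0^\infty h_\tau(s)e^{-sS}u\,ds+r_\tau(S)u$. Let $\Pi_\tau$ be the spectral projection of $Y$ for $(\tau,\infty)$. By Cauchy--Schwarz and $8/\pi<3$,
\[
|\Pi_\tau u|^2\le3\tau\int_0^\infty|\Pi_\tau e^{-sS}u|^2\,ds+2|r_\tau(S)u|^2 .
\]
Integrate this against $d(\tau^{p-2})$ on $(0,\infty)$. We have $\int\Pi_\tau\,d(\tau^{p-2})=Y^{p-2}$ and $\int\tau\Pi_\tau\,d(\tau^{p-2})\preceq Y^{p-1}$. For each eigenvalue $\lambda$ of $S$, substituting $\tau=p\lambda x$ and using $2m\ge p-1$ gives
\[
\int_0^\infty r_\tau(\lambda)^2\,d(\tau^{p-2})\le(p\lambda)^{p-2}\int_0^\infty\frac{d(x^{p-2})}{(1+x)^{p-1}}=(p\lambda)^{p-2}.
\]
The last integrand is the differential of $(x/(1+x))^{p-2}$. Together these estimates prove the claim.
\end{proof}

\begin{lemma}\label{lem:pot}
For $p\ge2$, symmetric $M$ and $H$, and $V\succeq0$,
\[
\tfrac12\Psi(M+H,V+H^2)+\tfrac12\Psi(M-H,V+H^2)\le\Psi(M,V).
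\]
\end{lemma}

\begin{proof}
By continuity, assume $p>2$ and $V\succ0$. The function $F(z,w)=\Psi(M+zH,V+wH^2)$ is twice continuously differentiable on $\R\times[0,1]$, with derivatives of polynomial growth. Put $S=(V+wH^2)^{1/2}$. Let $\lambda_i$ be the eigenvalues of $M+zH-6pS$, and let $Y$ be the positive part of this matrix. In its eigenbasis, the formula for the second derivative of a trace function gives
\begin{align*}
\partial_z^2F&=p\sum_{i,j}\frac{(\lambda_i)_+^{p-1}-(\lambda_j)_+^{p-1}}{\lambda_i-\lambda_j}\,H_{ij}^2\\
&\le p^2\sum_{i,j}\big((\lambda_i)_+^{p-2}+(\lambda_j)_+^{p-2}\big)H_{ij}^2=2p^2\tr(Y^{p-2}H^2).
\end{align*}
The quotient is read as a derivative when $\lambda_i=\lambda_j$. Since $\partial_wS=\int_0^\infty e^{-sS}H^2e^{-sS}ds$,
\[
\partial_wF=-6p^2\int_0^\infty\tr\big(e^{-sS}Y^{p-1}e^{-sS}H^2\big)\,ds-4p^p\tr(S^{p-2}H^2).
\]
Lemma~\ref{lem:young} now gives $\partial_z^2F+\partial_wF\le0$.

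Let $\xi$ be a standard Gaussian. By Gaussian integration by parts, the derivative of $w\mapsto\E F(\sqrt{2w}\,\xi,w)$ is the expectation of $\partial_z^2F+\partial_wF$. Hence $\E F(\sqrt2\,\xi,1)\le F(0,0)$. The function $\varphi(z)=\frac12(F(z,1)+F(-z,1))$ is even and convex, and $\E|\sqrt2\,\xi|=2/\sqrt\pi>1$. By Jensen's inequality,
\[
\varphi(1)\le\E\varphi(\sqrt2\,|\xi|)=\E F(\sqrt2\,\xi,1)\le F(0,0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all} for $p\ge2$]
Put
\[
H_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad
M_t=\sum_{s\le t}z_sH_s,\qquad V_t=\sum_{s\le t}H_s^2,\qquad D_t=\|V_t^{1/2}\|_p .
\]
Suppose first that a number $D\ge D_T$ is known. With $a=p(pD)^{p-1}$, predict
\[
\hat y_t=\frac{\Psi(M_{t-1}-H_t,V_t)-\Psi(M_{t-1}+H_t,V_t)}{2a}.
\]
This takes a constant number of eigendecompositions. By convexity and Lemma~\ref{lem:pot},
\[
\Psi(M_t,V_t)\le\tfrac{1+z_t}2\Psi(M_{t-1}+H_t,V_t)+\tfrac{1-z_t}2\Psi(M_{t-1}-H_t,V_t)\le\Psi(M_{t-1},V_{t-1})-az_t\hat y_t .
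\]
Let $b=\|(M_T-6pV_T^{1/2})_+\|_p$. Summing over $t$ gives $\sum_tz_t\hat y_t+b^p/a\le8D/p$. Young's inequality gives $b\le b^p/a+pD$. The map $M\mapsto\|M_+\|_p$ is the support function of $\{X\succeq0:\|X\|_q\le1\}$, and so it is subadditive. Thus
\[
\Big\|\sum_tz_tG_t\Big\|_p=\|(M_T)_+\|_p\le b+6pD .
\]
The right side of \eqref{eq:lin} is therefore at most $(7p+8/p)D\le9pD$.

To remove the knowledge of $D$, note that $D_t$ is nondecreasing and is available before the prediction in round $t$. Run a fresh copy of the algorithm, with $D=2^j$, on the rounds where $2^{j-1}<D_t\le2^j$. The right side of \eqref{eq:lin} is subadditive over these epochs, so the total regret is at most $36pD_T$.

Finally, $V_T=\E_\varepsilon(\sum_t\varepsilon_tH_t)^2$. Convexity of $\|\cdot\|_{p/2}$ and \eqref{eq:kahane} give
\[
D_T^2=\|V_T\|_{p/2}\le\E_\varepsilon\Big\|\sum_t\varepsilon_tH_t\Big\|_p^2
=2^{2/p}\,\E_\varepsilon\Big\|\sum_t\varepsilon_tG_t\Big\|_p^2\le4\Rad_p^2 .
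\]
Hence $\Reg_T\le72\,p\Rad_p$.
\end{proof}

\end{document}
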